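\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\RB}{R_{\mathrm{Burden}}}
\newcommand{\RS}{R_{\mathrm{SKAT}}}
\newcommand{\RQ}{R_{\mathrm{quad}}}

\begin{document}

\title{Sharp dimension thresholds for the worst-case type I error\\ of ensemble tests of a Gaussian global null}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ensemble tests of a global null apply the Cauchy combination to $B$ base tests computed from one vector of $p$ score statistics. Their type I error guarantee keeps $p$ and $B$ fixed, whereas their power guarantee needs $B$ to be large. We determine how far the type I error guarantee extends when $B$ is unrestricted. The scores are Gaussian with known covariance, the level $\alpha$ tends to 0, and the error is maximized over the covariance, the weights and $B$. Ensembles of Burden tests keep their level if and only if $p=o\{\log(1/\alpha)\}$, and we find the exact limiting inflation when $p$ is proportional to $\log(1/\alpha)$. Ensembles of SKAT tests keep their level if and only if $p=o\{\log^{2/3}(1/\alpha)\}$. The latter condition is sufficient for all positive semidefinite quadratic base tests. Our counterexamples use a number of base tests that is exponential in $p$. For the Burden test, the failure occurs with independent variants and the default random weights. For SKAT, the weights are specially chosen.
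\end{abstract}

\noindent\textbf{Keywords:} Cauchy combination; Logarithmic Sobolev inequality; Quadratic forms; Random weights; Variant set tests.

\section{Introduction}

\subsection{Ensemble tests of a global null}

The association between a trait and a set of $p$ genetic variants is usually tested through a score vector $S\sim N_p(\sqrt n\,\Sigma\beta,\Sigma)$, where $\Sigma$ is known and the null hypothesis is $\beta=0$. \citet{LLL} proposed to draw $B$ random weight vectors, to compute the p-values $P_1,\dots,P_B$ of a standard test under these weights, and to reject at level $\alpha$ when
\begin{equation}\label{eq:test}
T=\frac1B\sum_{i=1}^B\cot(\pi P_i)\ \ge\ \cot(\pi\alpha).
\end{equation}
For a weight vector $w\in[0,\infty)^p$, the Burden test uses the statistic $(w^TS)^2$, and the Sequence Kernel Association Test (SKAT) of \citet{Wu} uses $\sum_jw_j^2S_j^2$. \citet{LLL} also built ensembles from a ridge-type test (MORST) and from chi-squared tests on random subsets of variants. All four base statistics are positive semidefinite quadratic forms in $S$.

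\subsection{Motivation from the number of base tests}

Theorems 1, 3 and 5 of \citet{LLL} show that the size of \eqref{eq:test} is $\{1+o(1)\}\alpha$ as $\alpha\to0$, with $p$, $\Sigma$, $B$ and the weights held fixed. Their efficiency theorems require $B$ to be large, and the value they give for the Burden test is exponential in $p$. By analogy with random forests, they recommend adding base tests until the combined p-value settles.

This use of the method calls for a guarantee that holds for every $B$ at once. None is available for arbitrarily dependent p-values: the closely related harmonic mean then needs a correction of order $\log B$ \citep{VW}. An ensemble has more structure, because all its base tests are functions of the same $p$ scores. We therefore ask how large $p$ may be if the Cauchy cutoff is to be valid for ensembles of every size.

\subsection{Main results}

Throughout, $L=\log(1/\alpha)$, limits are taken as $\alpha\to0$, and $p$ may depend on $\alpha$. Probabilities are computed under the null, and the $P_i$ are exact p-values of nondegenerate statistics. Define the worst-case inflation
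\[
\RB(p,\alpha)=\sup\ \alpha^{-1}\,\P\{T\ge\cot(\pi\alpha)\},
\]
where the supremum runs over all $p\times p$ covariance matrices, all $B\ge1$ and all choices of $B$ Burden tests. Define $\RS$ and $\RQ$ in the same way for SKAT and for arbitrary positive semidefinite quadratic forms. These quantities also bound the inflation under random weights that are independent of the data. They are at least 1, as $B=1$ shows, and they are nondecreasing in $p$, since a variant may receive weight zero. We prove that
\[
\RB\to1\iff p=o(L),\qquad\qquad \RS\to1\iff\RQ\to1\iff p=o(L^{2/3}).
\]
Each inflation diverges when $p$ is of larger order than its threshold. For the Burden test we also obtain the exact limit at the threshold.

\subsection{Related work}

\citet{LX} justified the Cauchy cutoff for a fixed number of pairwise Gaussian statistics. They also allowed that number to grow like a small power of $1/\alpha$, provided that the correlation matrix has bounded eigenvalues and the correlations stay away from $\pm1$; see also \citet{Long}. \citet{YX} treated polynomially many Gaussian or chi-squared statistics, with fixed degrees of freedom and correlations bounded away from $\pm1$. Large ensembles violate these conditions. The correlation matrix of $B$ linear statistics has an eigenvalue of at least $B/p$, and some pairs become almost identical as $B$ grows.

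For a fixed number of p-values, \citet{GJW}, \citet{GMWW} and \citet{CGSS} covered broad classes of tail dependence. \citet{Ota} found a sharp calibration threshold for many equicorrelated one-sided Gaussian tests at a fixed level. None of these results uses the dimension of the underlying data, and we know of no earlier threshold in that dimension.

Our proofs borrow several ideas. The reading of a reciprocal p-value as a Bayes factor goes back to \citet{Good} and \citet{Wilson}. We use the dimensional form of the logarithmic Sobolev inequality \citep{Gross,BL}, and we apply Ehrhard's inequality to a log-convex function as in \citet{GMRS}. Representing a density by Gaussian integration by parts is standard in Malliavin calculus \citep{Nualart}. The SKAT example exploits condensation on the top eigenvector, which is familiar from the spherical model of \citet{BK}.

\subsection{Outline}

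Section~\ref{sec:burden} treats the ensemble Burden test, and Section~\ref{sec:skat} treats the ensemble SKAT and the other quadratic ensembles. Section~\ref{sec:disc} discusses the scope of the results. The proofs are in the Supplementary Materials, which follow it.

\section{The Ensemble Burden Test}\label{sec:burden}

\subsection{The exact worst-case inflation}

\begin{theorem}\label{thm:burden}
Suppose that $p/L\to c\in[0,\infty]$. If $c=0$, then $\RB\to1$. If $c=\infty$, then $\RB\to\infty$. Otherwise
\[
\RB(p,\alpha)\to1+r_c^{-2},\qquad\text{where $r_c>0$ solves}\quad r_c^2-\log(1+r_c^2)=2/c .
\]
\end{theorem}

Let $\chi^2_{p,\alpha}$ be the upper $\alpha$ quantile of $\chi^2_p$. By Cram\'er's theorem, $1+r_c^{-2}$ is the limit of $\chi^2_{p,\alpha}/(\chi^2_{p,\alpha}-p)$. Dividing the nominal level by this factor makes every ensemble of Burden tests asymptotically valid, and no smaller constant does so. The worst case is attained, with suitable weights, under the exchangeable correlation $-1/(p-1)$. This is the extreme case of the example with which \citet{LLL} motivate their test.

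\subsection{Inflation under the default weights}

The threshold is not an artifact of unusual correlations or weights. Let $\xi$ be the absolute value of a standard normal variable, let $Z\sim N(0,1)$ be independent of it, and put
\begin{equation}\label{eq:rho}
\varrho(r)=\E\big[\{\E(\xi\mid r\xi+Z)\}^2\big],\qquad D(r)=\int_0^rs\varrho(s)\,ds .
\end{equation}

\begin{theorem}\label{thm:default}
Let $\Sigma=I$, and draw the weights independently and uniformly from the nonnegative part of the unit sphere, as in \citet{LLL}. Suppose that $p/L\to c\in(0,\infty)$, and let $r$ solve $D(r)=1/c$. There is a constant $C=C(c)$ such that, whenever $\alpha^{-C}\le B\le\exp(\alpha^{-1/2})$,
\[
\liminf\ \alpha^{-1}\,\P\{T\ge\cot(\pi\alpha)\}\ \ge\ 1/\varrho(r)\ >\ 1 .
\]
The probability is over both the data and the weights. The bound $1/\varrho(r)$ tends to $\pi/2$ as $c\to\infty$.
\end{theorem}

\begin{remark}
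For $\Sigma=I$, Theorem 2(ii) of \citet{LLL} guarantees Bahadur efficiency $1-\epsilon$ with $B$ of order $p^{1/2}\epsilon^{-(p-1)/2}$. For a small fixed $\epsilon$, this $B$ lies in the range of Theorem~\ref{thm:default}. Thus, when $p$ is proportional to $L$, the ensemble size prescribed for power inflates the type I error.
\end{remark}

\section{The Ensemble SKAT and Other Quadratic Tests}\label{sec:skat}

\subsection{Type I error control for every ensemble size}

\begin{theorem}\label{thm:upper}
If $p=o(L^{2/3})$, then $\RQ(p,\alpha)\to1$.
\end{theorem}

Theorem~\ref{thm:upper} bounds the size of all four ensemble tests of \citet{LLL} by $\{1+o(1)\}\alpha$. It also covers their versions with auxiliary information and any mixture of them. The bound is uniform in $B$, $\Sigma$ and the weights, and it does not need the eigenvalue gap assumed in their Theorem 3. It is one-sided: a particular ensemble may be conservative.

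\subsection{Sharpness of the exponent}

\begin{theorem}\label{thm:lower}
(i) If $\liminf p/L^{2/3}>0$, then $\liminf\RS(p,\alpha)>1$. (ii) If $p/L^{2/3}\to\infty$, then $\RS(p,\alpha)\to\infty$.
\end{theorem}

Since $1\le\RS\le\RQ$, the two theorems give the threshold.

\begin{corollary}
Each of $\RS\to1$ and $\RQ\to1$ holds if and only if $p=o(L^{2/3})$.
\end{corollary}

The example has two independent blocks of variants. The variants of the first block are independent, and all base tests give them the same weight. The second block has a weak positive exchangeable correlation and is divided into $m$ groups, where $m$ is of order $L^{2/3}$. Each base test selects one variant from every group. The covariance is nonsingular and every base test has a simple top eigenvalue, so Theorem 3 of \citet{LLL} applies to each fixed member of this family.

\subsection{Why the exponent is two thirds}

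The following explanation is heuristic. The weight of the shared block is slightly below the top eigenvalue. Down to a critical level, a small base p-value is most likely caused by the shared block. Below that level, the further evidence comes from the top eigenvector, which differs between base tests. We place the critical level at $\alpha$. The change between the two causes takes place over a range of width about $L/\sqrt m$ in $\log(1/P_i)$.

The top eigenvectors have entropy of order $m$. A base test that is to carry the average by itself must therefore have $\log(1/P_i)$ above $L$ by an amount of order $m$. Once $m$ is comparable to $L/\sqrt m$, the shared and the individual causes produce different rejections, and their probabilities accumulate. This happens when $m$ is of order $L^{2/3}$.

\section{Discussion}\label{sec:disc}

With an unrestricted number of base tests, the validity of the Cauchy cutoff is governed by the dimension of the score vector, and the admissible dimension depends on the type of base test. The proofs give the same four theorems for the harmonic mean test, which rejects when $B^{-1}\sum_iP_i^{-1}\ge1/\alpha$.

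The thresholds are low compared with the dimensions met in practice. In the data analysis of \citet{LLL}, $\alpha=3.75\times10^{-8}$ and the median set has $p=60$. Hence $L\approx17.1$ and $L^{2/3}\approx6.6$, and the formula in Theorem~\ref{thm:burden} gives about $1.7$ at $c=p/L$. This is an asymptotic worst case over very large ensembles. It does not conflict with the accurate levels that they observed in simulations with $B=1000$.

We have not determined the threshold for the ensemble SKAT with its default weights, nor for MORST or the subset chi-squared test taken alone. Theorem~\ref{thm:upper} applies to these tests, but they may remain valid in higher dimensions.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Materials}

Write $S=\Sigma^{1/2}X$ with $X\sim N_p(0,I)$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. Constants $C$ never depend on $\alpha$, $B$ or the base tests. Let $H=B^{-1}\sum_iP_i^{-1}$. Since $\cot y<1/y$ on $(0,\pi)$, rejection by \eqref{eq:test} implies $H>\pi\cot(\pi\alpha)\sim1/\alpha$. With $\kappa(s)=e^{-s}1\{s>0\}$, every positive random variable $M$ satisfies
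\begin{equation}\label{eq:kernel}
e^\ell\,1\{M>e^\ell\}=M\kappa(\log M-\ell).
\end{equation}
In each proof, $\ell=L+O(1)$.

\section{The upper bound in Theorem~\ref{thm:burden}}\label{s:bup}

Let $p/\ell\to c<\infty$. The base p-values are $P_i=2\bar\Phi(|u_i\cdot X|)$ for unit vectors $u_i$. Define
\[
g_0(z)=\int_0^\infty\theta\cosh(\theta z)e^{-\theta^2/2}\,d\theta,\qquad
M(x)=\frac1B\sum_ig_0(u_i\cdot x),\qquad f=\log M .
\]
As $|z|\to\infty$, both $g_0(z)$ and $1/\{2\bar\Phi(|z|)\}$ are asymptotic to $\sqrt{\pi/2}\,|z|e^{z^2/2}$. Hence $H\le(1+\epsilon)M+C_\epsilon$ for every $\epsilon>0$. Put $A(s)=e^s\P(f>s)$. It suffices to prove
\begin{equation}\label{eq:goal}
\limsup A(\ell)\le\frac1{1-\lambda}\quad\text{for every $\lambda\in(0,1)$ with}\quad\frac c2\Big(\frac1\lambda-1+\log\lambda\Big)<1 .
\end{equation}
Indeed, we then let $\lambda$ decrease to $1/(1+r_c^2)$, or to $0$ if $c=0$.

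The function $f$ is convex, because $M$ is a mixture of exponentials of linear functions. Choose $C_1=C_1(c)$ with $\P(|X|^2>C_1\ell)\le e^{-2\ell}$. From $g_0(z)\varphi(z)\le C(1+|z|)$ we get $\E[M;|X|^2\le C_1\ell]\le C\ell$, and so
\begin{equation}\label{eq:crude}
\P(f>s)\le e^{-2\ell}+C\ell e^{-s}.
\end{equation}
Separating $u_i\cdot X$ from the orthogonal coordinates gives, in the same way,
\begin{equation}\label{eq:inner}
p\,\E[M;\,|X|^2<p-\ell^{3/4}]\le Cp^2\,\P(\chi^2_{p-1}<p-\ell^{3/4})=o(1).
\end{equation}

\emph{Step 1: a gradient bound.} Let $\Theta(x)=\max(|x|^2-p,\ell^{3/4})$. We claim that every bounded $\chi\ge0$ with compact support satisfies
\begin{equation}\label{eq:flux}
\E\big[\chi(f)M|\nabla f|^2/\Theta\big]\le\{1+o(1)\}\int\chi .
\end{equation}
Let $u$ be uniform on $\{\pm u_1,\dots,\pm u_B\}$ and independent of $X$. Then $M\nabla f=\nabla M=\E_u\int_0^\infty\theta^2u\,e^{\theta u\cdot x-\theta^2/2}d\theta$. By the Gaussian shift formula, the left side of \eqref{eq:flux} equals
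\[
\E\int_0^\infty\chi(f_\theta)\,\partial_\theta f_\theta\,\frac{\theta^2}{\Theta(X+\theta u)}\,d\theta,\qquad f_\theta=f(X+\theta u).
\]
A convex function has only one increasing branch, so $\int\chi(f_\theta)(\partial_\theta f_\theta)_+\,d\theta\le\int\chi$. The identity $|X+\theta u|^2-p=(\theta+u\cdot X)^2+|X|^2-p-(u\cdot X)^2$ gives
\[
\sup_{\theta>0}\ \theta\,\Theta(X+\theta u)^{-1/2}\le1+\ell^{-3/8}\Big(\big||X|^2-p\big|^{1/2}+2|u\cdot X|\Big).
\]
The last term is $O(\ell^{-1/8})$ in $L^2$. This proves \eqref{eq:flux}.

\emph{Step 2: an average of $A$ near $\ell$.} Write $\Ent(F^2)=\E[F^2\log(F^2/\E F^2)]$. For $\gamma_\lambda=N_p(0,I/\lambda)$, the inequality of \citet{Gross} states that $\Ent_{\gamma_\lambda}(G^2)\le(2/\lambda)\int|\nabla G|^2d\gamma_\lambda$. Substitute $G=F(d\gamma_1/d\gamma_\lambda)^{1/2}$ and use $\E[X\cdot\nabla F^2]=\E[(|X|^2-p)F^2]$. The result is
\begin{equation}\label{eq:lsi}
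(1-\lambda)\E[(|X|^2-p)F^2]\le4\E|\nabla F|^2-2\lambda\Big\{\Ent(F^2)-\frac p2\Big(\frac1\lambda-1+\log\lambda\Big)\E F^2\Big\}.
\end{equation}
Fix $\Delta>0$. Let $\eta(s)$ vanish for $s\le\ell-\Delta-1$, rise linearly to 1 at $\ell-\Delta$, equal 1 up to $\ell+\Delta$, and equal $e^{-(s-\ell-\Delta)/2}$ afterwards. We apply \eqref{eq:lsi} to the bounded function $F=\eta(f)(M/\Theta)^{1/2}$ and estimate its three parts.

First, Jensen's inequality and \eqref{eq:crude} give $\Ent(F^2)\ge\E F^2\log\{1/\P(F\ne0)\}\ge\{1-o(1)\}\ell\,\E F^2$. By the choice of $\lambda$, the braces in \eqref{eq:lsi} are at least $c'\ell\,\E F^2$ for some $c'>0$.

Second, $2\nabla F=(M/\Theta)^{1/2}(\eta+2\eta')(f)\nabla f-F\nabla\Theta/\Theta$, and $|\nabla\Theta|/\Theta=o(1)$ uniformly. The function $\chi=(\eta+2\eta')^2$ has compact support and integral at most $2\Delta+7$. Thus \eqref{eq:flux} gives
\[
4\E|\nabla F|^2\le2\Delta+7+o(1)+o(1)\E F^2 .
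\]
Third, $|x|^2-p\ge\Theta-2\ell^{3/4}-p\,1\{|x|^2<p-\ell^{3/4}\}$. By \eqref{eq:inner},
\[
\E[(|X|^2-p)F^2]\ge\E[\eta^2(f)e^f]-2\ell^{3/4}\E F^2-o(1).
\]
The term $-2\lambda c'\ell\,\E F^2$ absorbs the other multiples of $\E F^2$. Moreover, $\E[\eta^2(f)e^f]=\int(\eta^2e^s)'\P(f>s)\,ds$, and $\eta^2e^s$ is nondecreasing. We conclude that
\begin{equation}\label{eq:avg}
(1-\lambda)\int_{-\Delta}^{\Delta}A(\ell+s)\,ds\le2\Delta+7+o(1).
\end{equation}

\emph{Step 3: from the average to $A(\ell)$.} We may assume $A(\ell)\ge1$. The inequality of \citet{Ehrhard} states that $\Phi^{-1}\circ\gamma_1$ is concave under Minkowski averages of convex sets. Hence $z(s)=\Phi^{-1}\{\P(f\le s)\}$ is concave. We have $z(\ell)\le\sqrt{2\ell}$, and $z(\ell/2)\ge0$ by \eqref{eq:crude}. For $0\le s\le\Delta$, concavity shows that $d=\{z(\ell+s)-z(\ell-s)\}/2$ is $O(\ell^{-1/2})$ and that the midpoint of $z(\ell\pm s)$ is at most $z(\ell)$. The function $e^{z^2/2}\bar\Phi(z)=\int_0^\infty e^{-zy}\varphi(y)\,dy$ is log-convex, so
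\[
\P(f>\ell+s)\,\P(f>\ell-s)\ge e^{-d^2}\P(f>\ell)^2 .
\]
Therefore $A(\ell+s)+A(\ell-s)\ge\{2-o(1)\}A(\ell)$. Insert this in \eqref{eq:avg} and let $\Delta\to\infty$ to obtain \eqref{eq:goal}. \qed

\section{The lower bounds in Theorems~\ref{thm:burden} and~\ref{thm:default}}

Let $\xi\in\mathbb R^p$ have independent coordinates that are either all standard normal or all half-normal. In both cases $u=\xi/|\xi|$ is independent of $|\xi|$. Define $\varrho$ and $D$ by \eqref{eq:rho} for one coordinate of $\xi$.

\begin{lemma}\label{lem:iid}
Let $p/L\to c\in(0,\infty)$ and $D(r_*)=1/c$. Let $P_i=2\bar\Phi(|u_i\cdot X|)$, where the $u_i$ are independent copies of $u$. If $\alpha^{-2C_1}\le B\le\exp(\alpha^{-1/2})$, then $\liminf\alpha^{-1}\P(\pi T>1/\alpha)\ge1/\varrho(r_*)$.
\end{lemma}

\begin{proof}
We first study the infinite ensemble $M(x)=\E_ug_0(u\cdot x)$, with $f=\log M$. Let $\lambda_r(y)=\E\exp(r\xi_1y-r^2\xi_1^2/2)$ be the likelihood ratio of $r\xi_1+Z$ to $Z$. It equals $(1+r^2)^{-1/2}\exp\{r^2y^2/(2+2r^2)\}$, multiplied by $2\Phi(ry/\sqrt{1+r^2})$ in the half-normal case. Substituting $\theta=r|\xi|$ and using $\E|\xi|^{-2}=1/(p-2)$, we find
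\begin{equation}\label{eq:product}
M(x)=\frac{p-2}2\int_{-\infty}^\infty|s|\prod_{j=1}^p\lambda_s(x_j)\,ds .
\end{equation}
Since $f$ is even, \eqref{eq:kernel} gives
\begin{equation}\label{eq:Arep}
e^\ell\P(f>\ell)=(p-2)\,\E\int_0^\infty r\,\kappa\{f(X+r\xi)-\ell\}\,dr .
\end{equation}

Fix $r>0$ and let $Y=X+r\xi$. The mutual information between $\xi_1$ and $Y_1$ is $r^2/2-\E\log\lambda_r(Y_1)$. By \citet{GSV}, its derivative in $r^2$ is half the minimum mean squared error $1-\varrho(r)$. Thus $\E\log\lambda_r(Y_1)=D(r)$.

We claim that $f(Y)/p\to D(r)$ in probability. For the lower bound, restrict \eqref{eq:product} to $s\in[r,r+\epsilon]$, apply Jensen's inequality and the law of large numbers, and let $\epsilon\to0$. For the upper bound, the part of \eqref{eq:product} with $|s|>s_1$ is at most $2^p(1+s_1^2)^{1-p/2}e^{|Y|^2/2}$, which is $o_P(1)$ for a large constant $s_1$. The remaining part, divided by $\prod_j\lambda_r(Y_j)$, has mean at most $ps_1^2$. Markov's inequality and the law of large numbers finish the claim.

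The map $r\mapsto f(X+r\xi)-\ell$ is convex, and $\ell/p\to D(r_*)$. With probability tending to one, it is therefore negative at $r_*-\epsilon$, positive and of order $p$ at $r_*+\epsilon$, and has derivative at most $p\{D'(r_*+2\epsilon)+\epsilon\}$ in between. As $\int\kappa=1$, \eqref{eq:Arep} yields
\begin{equation}\label{eq:infinite}
\liminf e^\ell\P(f>\ell)\ge r_*/D'(r_*)=1/\varrho(r_*).
\end{equation}

We now pass to finite $B$. Take $e^\ell=(1+2\epsilon)/\alpha$ with $\epsilon<1/2$. The behavior of the cotangent near $0$ and $\pi$ gives
\[
\pi\cot(\pi P_i)\ge(1-\epsilon)g_0(u_i\cdot X)-C_\epsilon(1+|u_i\cdot X|^{-1}).
\]
Condition on $X=x$ with $f(x)>\ell$ and $|x|^2\le C_1\ell$. The following estimates are uniform in such $x$. Since $g_0(u_i\cdot x)\le e^{C_1\ell}$, Chebyshev's inequality gives $B^{-1}\sum_ig_0(u_i\cdot x)=M(x)+O_P(1)$.

Write $u_i=\xi^{(i)}/|\xi^{(i)}|$. As $|x|\ge1$, the density of $\xi^{(i)}\cdot x$ is at most $C\sqrt p$. Truncation at $|\xi^{(i)}\cdot x|\ge B^{-2}$ shows that $B^{-1}\sum_i|\xi^{(i)}\cdot x|^{-1}=O_P(\sqrt p\log B)$. Also $\max_i|\xi^{(i)}|=O_P(\sqrt{\log B})$. Hence $B^{-1}\sum_i|u_i\cdot x|^{-1}=O_P(\sqrt p\,\alpha^{-3/4})=o_P(1/\alpha)$, and $\pi T>1/\alpha$ with conditional probability tending to one. Combine this with \eqref{eq:infinite} and $\P(|X|^2>C_1\ell)\le e^{-2\ell}$, and let $\epsilon\to0$.
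\end{proof}

The half-normal case of the lemma is Theorem~\ref{thm:default}, because $\varrho(r)<1$ and $\varrho(r)\to(\E\xi_1)^2=2/\pi$ as $r\to0$.

In the normal case, $\varrho(r)=r^2/(1+r^2)$ and $D(r)=\{r^2-\log(1+r^2)\}/2$, so the bound is $1+r_c^{-2}$. To realize it with nonnegative weights, take $\Sigma\propto I-\mathbf 1\mathbf 1^T/p$ and $w=\xi-(\min_j\xi_j)\mathbf 1$. The direction of $\Sigma^{1/2}w$ is uniform in $\mathbf 1^\perp$, and the lemma applies in dimension $p-1$. With Section~\ref{s:bup}, this proves Theorem~\ref{thm:burden} for $c<\infty$. The case $c=\infty$ follows from monotonicity in $p$, since $r_c\to0$ as $c\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:upper}}

The plan is to show that, where it matters, $\log H$ differs from each base statistic by a function with a small Lipschitz constant. This reduces the theorem to Lemma~\ref{lem:key}, which concerns a single quadratic form.

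\subsection{Exponential tilting of one quadratic form}

In this subsection we assume only $p=o(\ell)$. After rotation and scaling, a base statistic is $Q(x)=\frac12\sum_ja_jx_j^2$ with $1=a_1\ge\dots\ge a_p\ge0$. Let $g$ be its null density and $G$ its survival function.

For $q\in[\ell/3,3\ell]$, let $d\P_q\propto e^{\tau Q}d\P$, where $\tau\in(0,1)$ is chosen so that $\E_qQ=q$. Under $\P_q$ we have $x_j=\sqrt{v_j}\,z_j$, with $v_j=1/(1-\tau a_j)$ and $z\sim N_p(0,I)$. Thus $q=\frac12\sum a_jv_j$, and $Q$ has variance $\sigma^2=\sigma_q^2=\frac12\sum a_j^2v_j^2$. Put $W=\ell/(3\sqrt p)$. Then
\begin{equation}\label{eq:sigma}
W\le\sigma\le\sqrt2\,q,\qquad v_j\le\sqrt2\,\sigma,\qquad\frac{d\tau}{dq}=\frac1{\sigma^2},\qquad0\le\frac{d\sigma}{dq}=\frac{\sum a_j^3v_j^3}{2\sigma^3}\le\sqrt2 .
\end{equation}
The standardized statistic is $F=F_q=(Q-q)/\sigma=\sum b_j(z_j^2-1)/\sqrt2$, where $b_j\ge0$ and $\sum b_j^2=1$. Let $f_q$ be its density under $\P_q$.

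With derivatives taken in $z$, put $\Gamma=|\nabla F|^2=2\sum b_j^2z_j^2$ and $\omega=W/\sigma$. For a smooth $\eta\ge0$ supported in $[-1/8,1/8]$, define
\[
V=\nabla F+\frac{W}{2Q}\,z,\qquad U=\frac{\eta(F)\,V}{\Gamma+\omega},\qquad\mathcal D=z\cdot U-\operatorname{div}U .
\]
The radial term in $V$ takes over where $\nabla F$ is small. On the support of $\eta(F)$ we have $Q\ge\ell/4$. Since $z\cdot\nabla F=2Q/\sigma$, we have $U\cdot\nabla F=\eta(F)$. For bounded, locally Lipschitz $h$ with polynomially bounded gradient, integration by parts gives
\begin{equation}\label{eq:ibp}
\E_q[U\cdot\nabla h]=\E_q[h\,\mathcal D].
\end{equation}

\begin{lemma}\label{lem:tilt}
The following hold uniformly in $Q$ and $q\in[\ell/3,3\ell]$.

(a) $\E_q\mathcal D^2\le C_\eta$ and $\eta(y)f_q(y)=\E_q[1\{F>y\}\mathcal D]$.

(b) For $|y|\le1/32$, we have $1/C\le f_q(y)\le C$ and $|f_q(y)-f_q(0)|\le C|y|^{1/2}$.

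(c) $|g(q)/G(q)-1|\le C(p/\ell+W^{-1/2})=o(1)$.
\end{lemma}

\begin{proof}
(a) Let $\vartheta(u)=u+\frac12\log(1-2u+4u^2)$. For $u\ge0$,
\[
\vartheta'(u)=\frac{2u+4u^2}{1-2u+4u^2}\ge\min(2u,1),
\]
so $\vartheta(u)\ge\frac12\min(u^2,u)$. For $t\ge1$ it follows that
\[
\E_q\exp(\sqrt2\,tF-t^2\Gamma)=\exp\Big\{-\sum_j\vartheta(tb_j)\Big\}\le e^{-t/2}.
\]
Hence $\P_q(F\ge-1/8,\ \Gamma\le t^{-2})\le e^{1-t/4}$, and $\eta(F)/\Gamma$ is bounded in $L^4$. Direct calculation gives
\[
\mathcal D=\frac{\eta(F)}{\Gamma+\omega}\Big\{2F+\frac W{2Q}(|z|^2-p+2)+\frac{V\cdot\nabla\Gamma}{\Gamma+\omega}\Big\}-\eta'(F).
\]
On the support of $\eta(F)$ we have $W/Q\le2/\sqrt p$ and $0\le V\cdot\nabla\Gamma\le(2\sqrt2+W/Q)\Gamma$. The braces are thus bounded in $L^4$ there, and $\E_q\mathcal D^2\le C_\eta$. The density formula follows by applying \eqref{eq:ibp} to functions of $F$.

(b) Take $\eta=1$ on $[-1/16,1/16]$. Part (a) and the Cauchy--Schwarz inequality give first the upper bound and then the H\"older bound.

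For the lower bound, $\E_qF=0$, $\E_qF^2=1$ and $\E_qF^4\le15$ imply $\E_qF_+=\E_qF_-\ge1/8$. Since $\E_q[|F|;|F|>32]\le1/32$, each of the events $1/32<\pm F\le32$ has probability at least $1/512$. So $f_q$ exceeds an absolute constant at a point on each side of $[-1/32,1/32]$. A sum of independent gamma variables is self-decomposable, and self-decomposable laws are unimodal \citep{Yamazato}. The lower bound follows.

(c) By (b), for all $s\ge0$,
\[
g(q+s)/g(q)=e^{-\tau s}f_q(s/\sigma)/f_q(0)\ge e^{-s}\big(1-C\sqrt{s/\sigma}\big).
\]
Integration gives $G(q)/g(q)\ge1-CW^{-1/2}$. In the other direction, differentiate $\P\{Q(tX)>q\}$ at $t=1$. As $|x|^2\ge2Q(x)$, we obtain $2qg(q)=\E[|X|^2-p;\,Q>q]\ge(2q-p)G(q)$.
\end{proof}

\subsection{Stability under Lipschitz perturbations}

For the rest of this section, $p=o(\ell^{2/3})$ and $\Lambda=\ell^{1/3}$. The hypothesis of the theorem enters through
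\[
p=o(\Lambda^2)\qquad\text{and}\qquad\Lambda^2=o(W).
\]

\begin{lemma}\label{lem:key}
Uniformly over $Q$ and over all $3\Lambda$-Lipschitz functions $\psi$ of $x\in\mathbb R^p$,
\begin{equation}\label{eq:key}
\E\big[G(Q)^{-1}\kappa(Q+\psi);\ Q\ge\ell/2,\ |X|^2\le4\ell\big]\le1+o(1).
\end{equation}
\end{lemma}

\begin{proof}
After composing $\psi$ with the projection onto the ball $|x|^2\le4\ell$, we may assume $|x\cdot\nabla_x\psi|\le6\Lambda\sqrt\ell$. Fix a small $\epsilon\in(0,1/32)$ and a smooth probability density $\eta$ supported in $[-\epsilon,\epsilon]$. All integrals in $q$ are over $[\ell/3,3\ell]$.

\emph{Step 1: a mixture of tilted laws.} Fix $x$ with $\ell/2\le Q(x)\le2\ell$. By \eqref{eq:sigma}, $F_q(x)$ passes from above $\epsilon$ to below $-\epsilon$ as $q$ increases, and $|\partial_qF_q|\le(1+2\epsilon)/\sigma_q$ when $|F_q|\le\epsilon$. Hence $\int\eta(F_q)\sigma_q^{-1}dq\ge1/(1+2\epsilon)$. Also $d\P_q/d\P=f_q(F_q)/\{\sigma_qg(Q)\}$. By Lemma~\ref{lem:tilt}(b) and (c), the left side of \eqref{eq:key} is at most
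\begin{equation}\label{eq:mix}
\{1+C\sqrt\epsilon+o(1)\}\int\frac{\E_q[\eta(F)\kappa(Q+\psi)]}{f_q(0)}\,dq .
\end{equation}

\emph{Step 2: one tilted law.} Put
\[
d(q)=q+\E_q\psi,\qquad y_q=-d(q)/\sigma,\qquad R=(\psi-\E_q\psi)/\sigma,\qquad\delta=\Lambda/\sqrt\sigma=o(1).
\]
Then $Q+\psi=\sigma(F+R-y_q)$. By \eqref{eq:sigma}, $R$ is a $4\delta$-Lipschitz function of $z$. Using $\sqrt\Gamma/(\Gamma+\omega)\le1/(2\sqrt\omega)$ and $z\cdot\nabla\psi=x\cdot\nabla_x\psi$, we get
\[
|U\cdot\nabla R|\le\eta(F)\big(2\Lambda/\sqrt W+12\Lambda/\sqrt\ell\big)=o(1)\,\eta(F).
\]
Apply \eqref{eq:ibp} to $h=(1-e^{-Q-\psi})_+$, whose gradient is $\sigma\kappa(Q+\psi)\nabla(F+R)$. If $\mathcal E$ is an independent standard exponential variable and $R'=R-\mathcal E/\sigma$, the result is
\[
\{1-o(1)\}\,\sigma\,\E_q[\eta(F)\kappa(Q+\psi)]\le\E_q[1\{F+R'>y_q\}\mathcal D].
\]
Gaussian concentration gives $\|R'\|_4\le C\delta$. Deleting $R'$ changes the last integrand only when $|F|\le\epsilon$ and $|F-y_q|\le|R'|$. This event has probability at most $C\delta^{2/3}$, by Lemma~\ref{lem:tilt}(b) and $\P_q(|R'|>\delta^{2/3})\le C\delta^{2/3}$. If $|y_q|\ge1$, its probability is also at most $C\delta^4/y_q^4$. Lemma~\ref{lem:tilt}(a) and the Cauchy--Schwarz inequality now give
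\begin{equation}\label{eq:one}
\{1-o(1)\}\,\E_q[\eta(F)\kappa(Q+\psi)]\le\frac{\eta(y_q)f_q(y_q)}{\sigma}+\frac{C_\eta\,\delta^{1/3}}{\sigma(1+y_q^2)} .
\end{equation}

\emph{Step 3: integration in $q$.} We have $d'(q)=1+\E_q[RF]=1+o(1)$. Whenever $|y_q|\le\epsilon$, it follows that $\partial_qy_q\le-\{1-2\epsilon-o(1)\}/\sigma$. So $y_q$ crosses $[-\epsilon,\epsilon]$ at most once, and
\[
\int\frac{\eta(y_q)f_q(y_q)}{\sigma_qf_q(0)}\,dq\le1+C\sqrt\epsilon+o(1).
\]
The last term of \eqref{eq:one} is at most $C_\eta\Lambda^{1/3}\max\{W,|d(q)|\}^{-7/6}$. Its integral is at most $C_\eta(\Lambda^2/W)^{1/6}=o(1)$. Substitute these bounds in \eqref{eq:mix} and let $\epsilon\to0$.
\end{proof}

\subsection{From one form to the ensemble}

Let $Q_1,\dots,Q_B$ be the base statistics, scaled as above, with survival functions $G_i$. Let $\bar Q_i$ be the point of $[\ell/2,2\ell]$ nearest to $Q_i$. The function $N_i=(|x|^2-2Q_i)^{1/2}$ is a 1-Lipschitz seminorm. Define
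\[
h_i=\frac{e^{Q_i-\bar Q_i}}{G_i(\bar Q_i)}\,e^{(N_i-\Lambda)_+^2/2},\qquad H^*=\frac1B\sum_ih_i .
\]
With the $\Lambda$-Lipschitz function $\rho(n)=\{n^2-(n-\Lambda)_+^2\}/2$ on $[0,\infty)$,
\[
\log h_i-|x|^2/2=\{-\log G_i(\bar Q_i)-\bar Q_i\}-\rho(N_i).
\]
By Lemma~\ref{lem:tilt}(c) and $|\nabla_xQ_i|^2\le2Q_i$, the braces have gradient at most $C(p/\ell+W^{-1/2})\sqrt\ell=o(\Lambda)$. So each $\log h_i-|x|^2/2$ is $2\Lambda$-Lipschitz. The same then holds for $\log H^*-|x|^2/2$, \emph{whatever the value of $B$}. Consequently,
\[
\psi_i=\log H^*-|x|^2/2+\rho(N_i)-\ell
\]
is $3\Lambda$-Lipschitz, and $\log H^*-\ell=Q_i+\psi_i$ on $\{N_i\le\Lambda\}$.

Take $e^\ell=(1-\epsilon)/\alpha$, and let $\Omega=\{|X|^2\le4\ell\}$. Then $\P(\Omega^c)=o(\alpha)$. On $\Omega$ we have $Q_i\le2\ell$ and $H\le H^*+t_0$, where $t_0=\max_i1/G_i(\ell/2)\le1/\bar\Phi(\sqrt\ell)=o(e^\ell)$. Rejection on $\Omega$ therefore implies $H^*>e^\ell$. By \eqref{eq:kernel},
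\[
A:=e^\ell\,\P(H^*>e^\ell,\ \Omega)=\frac1B\sum_i\E[h_i\,\kappa(\log H^*-\ell);\ \Omega].
\]
We split the $i$-th expectation into three parts.

On $\{N_i\le\Lambda,\ Q_i\ge\ell/2\}$ we have $h_i=1/G_i(Q_i)$, and Lemma~\ref{lem:key} bounds this part by $1+o(1)$. On $\{N_i\le\Lambda,\ Q_i<\ell/2\}$ we have $h_i\le t_0$, so this part is at most $t_0e^{-\ell}A=o(1)A$.

On $\{N_i>\Lambda\}$, divide $\Omega$ into $O(\ell)$ slices $q\le\bar Q_i<q+1$, and use the tilted laws of $Q_i$. On each slice $Q_i\le\bar Q_i$, so Lemma~\ref{lem:tilt} gives
\[
\frac{e^{Q_i-\bar Q_i}}{G_i(\bar Q_i)}\le\frac{Ce^{\tau(Q_i-q)}}{g(q)}=\frac{C\sigma}{f_q(0)}\frac{d\P_q}{d\P}\le C\ell\,\frac{d\P_q}{d\P}.
\]
Under $\P_q$ we have $N_i^2=\sum(1-a_j)v_jz_j^2\le|z|^2$. If $\nu_p$ is the density of $|z|$, the third part is at most
\[
C\ell^2\int_0^\infty\nu_p(\Lambda+s)e^{s^2/2}ds=C\ell^2\nu_p(\Lambda)\int_0^\infty(1+s/\Lambda)^{p-1}e^{-\Lambda s}ds .
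\]
Since $p=o(\Lambda^2)$, the last integral is at most $2/\Lambda$ and $\nu_p(\Lambda)\le e^{-\Lambda^2/4}$. This part is thus $o(1)$. Altogether $A\le1+o(1)$, and letting $\epsilon\to0$ proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{The construction}

Fix $a>0$, $b\in(0,1)$, $x\in\mathbb R$ and an integer $K\ge2$. Let $e^\ell=1/\alpha+2$ and $m=\lfloor(a\ell)^{2/3}\rfloor$. We use $(K+2)m$ variants.

The first block has $2m$ independent standard normal scores. Each has squared weight $\lambda=y_0/(y_0+m)$, where $y_0\sim\ell$ is chosen below. Let $Y$ be half their weighted sum of squares, a gamma variable with shape $m$ and scale $\lambda$. The second block has the scores
\[
S_{jk}=\sqrt{(1-b)/m}\;V_0+\sqrt b\;V_{jk},\qquad1\le j\le m,\quad1\le k\le K,
\]
where the $V$'s are further independent standard normal variables. The $B=K^m$ base statistics are
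\[
Q_{\mathbf k}=Y+\frac12\sum_{j=1}^mS_{jk_j}^2,\qquad\mathbf k\in\{1,\dots,K\}^m .
\]
They share one density $g$ and one survival function $G$. Their nonzero eigenvalues are $1$, $\lambda$ and $b$, with multiplicities $1$, $2m$ and $m-1$, so Lemma~\ref{lem:tilt}(c) applies.

Let $Q=Q_{(1,\dots,1)}$ and $\zeta=m^{-1/2}\sum_jS_{j1}$. Then $Q=Y+Y'+\zeta^2/2$ with independent terms, where $\zeta\sim N(0,1)$ and $Y'\sim\frac b2\chi^2_{m-1}$. Put
\[
M=\E e^{Y+Y'}=(1+y_0/m)^m(1-b)^{-(m-1)/2},\qquad d\tilde\P=M^{-1}e^{Y+Y'}d\P .
\]
Under $\tilde\P$, the variable $Y$ is gamma with shape $m$ and mean $y_0$. In this section $W=y_0/\sqrt m$ denotes its standard deviation. The variable $Y'$ has mean $y_1=b(m-1)/(2-2b)$ and standard deviation $O(\sqrt m)$. Choose $y_0$ so that
\begin{equation}\label{eq:tune}
y_0+y_1+xW-\log M=\ell .
\end{equation}
The left side is continuous and equals $y_0+o(\ell)$ uniformly on $[\ell/2,2\ell]$. Hence a solution $y_0\sim\ell$ exists, and $m/W\to a$.

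On $\{Y\ge\ell/2\}$ all base p-values are at most $1/2$, and $\pi\cot(\pi u)\ge1/u-2$ for $u\le1/2$. So the test rejects on $\{H>e^\ell,\ Y\ge\ell/2\}$. It remains to bound $A=e^\ell\,\P(H>e^\ell,\ Y\ge\ell/2)$ from below.

\subsection{The limit}

Let $\tilde f$ be the density of $Y+Y'$ under $\tilde\P$. Then $g(q)=Me^{-q}\int_0^\infty\tilde f(q-v)(\pi v)^{-1/2}dv$. By Stirling's formula and $Y'-y_1=o_P(W)$, the function $W\tilde f(y_0+y_1+W\cdot)$ converges to $\varphi$ uniformly and in $L^1$. With Lemma~\ref{lem:tilt}(c), we get, for $q=y_0+y_1+sW$ and uniformly over bounded $s$,
\begin{equation}\label{eq:tail}
\frac1{G(q)}=\{1+o(1)\}\frac{\sqrt W\,e^q}{M\,\Psi(s)},\qquad\Psi(s)=\int_0^\infty\frac{\varphi(s-u)}{\sqrt{\pi u}}\,du .
\end{equation}
Let $\tilde\P_u$ be $\tilde\P$ conditioned on $\zeta=\sqrt{2Wu}$. Both $H$ and the null law are invariant under permutations within groups and under a sign change of the second block. Thus \eqref{eq:kernel} gives
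\begin{equation}\label{eq:Askat}
A=M\sqrt W\int_0^\infty\tilde\E_u\Big[\frac{e^{-Q}}{G(Q)}\,\kappa(\log H-\ell);\ Y\ge\ell/2\Big]\frac{du}{\sqrt{\pi u}} .
\end{equation}

Fix $u>0$. Under $\tilde\P_u$, the variable $Y$ is independent of the second block. With independent standard normal $Z_0,\dots,Z_m$, and $\bar Z$ the mean of $Z_1,\dots,Z_m$, that block is described by
\[
S_{j1}=\zeta/\sqrt m+\sqrt{b/(1-b)}\,(Z_j-\bar Z),\qquad V_0=\sqrt{1-b}\,\zeta+\sqrt b\,Z_0,
\]
while the $V_{jk}$ with $k\ge2$ remain independent standard normal. Here $\zeta^2/(2m)\to u/a$. Define
\[
\iota(s_1,\dots,s_K)=\frac{s_1^2}2-\log\Big(\frac1K\sum_ke^{s_k^2/2}\Big),\qquad I(t)=\E\,\iota(\xi_1,\dots,\xi_K),\qquad J(u)=aI(u/a),
\]
where $\xi_1\sim N(\sqrt{2t},\,b/(1-b))$ and $\xi_2,\dots,\xi_K\sim N((1-b)\sqrt{2t},\,b)$ are independent. The gradient of $\iota$ grows at most linearly. The law of large numbers therefore gives $W^{-1}\sum_j\iota(S_{j1},\dots,S_{jK})\to J(u)$ in probability. This sum enters through the exact identity
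\[
\log\Big(K^{-m}\sum_{\mathbf k}e^{Q_{\mathbf k}}\Big)=Q-\sum_j\iota(S_{j1},\dots,S_{jK}).
\]

Let $(Y-y_0)/W$ range over a bounded interval. As $\sum_{j,k}S_{jk}^2=O_P(W)$, formula \eqref{eq:tail} applies to all the $Q_{\mathbf k}$ at once. By \eqref{eq:tune}, uniformly over that interval,
\[
\frac{\log H-\ell}W=s-x-J(u)+o_P(1),\qquad s:=\frac{Q-y_0-y_1}W=\frac{Y-y_0}W+u+o_P(1).
\]
Also $\partial\log H/\partial Y$ is an average of values of $g/G$, and so equals $1+o_P(1)$. Now integrate over $Y$ in \eqref{eq:Askat}, given the second block. The factor $\kappa(\log H-\ell)$ has integral $1+o_P(1)$ and concentrates at $s=x+J(u)$. There the density of $Y$ is $\{\varphi(s-u)+o_P(1)\}/W$. By \eqref{eq:tail} and Fatou's lemma,
\begin{equation}\label{eq:limit}
\liminf A\ \ge\ \mathcal A(x):=\int_0^\infty\frac{\varphi\{x+J(u)-u\}}{\Psi\{x+J(u)\}}\,\frac{du}{\sqrt{\pi u}} .
\end{equation}

\subsection{Choice of the parameters}

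Let $U_s$ have the density $\varphi(s-u)/\{\Psi(s)\sqrt{\pi u}\}$ on $u>0$. In probability, $U_s\to0$ as $s\to-\infty$ and $U_s/s\to1$ as $s\to\infty$. The substitution $s=x+J(u)$ gives
\begin{equation}\label{eq:area}
\int_{x_1}^{x_2}\mathcal A(x)\,dx=\int_{-\infty}^\infty\P\{x_1\le s-J(U_s)\le x_2\}\,ds .
\end{equation}

\emph{Part (i).} We have
\[
\log K-I(t)=\E\log\Big\{1+\sum_{k\ge2}e^{(\xi_k^2-\xi_1^2)/2}\Big\}>0 .
\]
Write each $\xi_k$ as its mean plus a noise term. Then $\xi_k^2-\xi_1^2$ is a strictly concave quadratic in $\sqrt{2t}$, bounded above by a constant times the sum of the squared noise terms. By dominated convergence, $I$ is continuous and $I(t)\to\log K$ as $t\to\infty$. So $J$ is bounded and $J(\infty)>J(0)$. By \eqref{eq:area},
\[
\int_{-n}^n\{\mathcal A(x)-1\}\,dx\ \to\ J(\infty)-J(0)>0\qquad\text{as }n\to\infty .
\]
Hence $\mathcal A(x)>1$ for some $x$, whatever the values of $a$, $b$ and $K$. Take $K=2$, $b=1/2$, and $a$ so small that $4m\le p$ eventually. Part (i) follows from \eqref{eq:limit}.

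\emph{Part (ii).} Now any fixed parameters satisfy $(K+2)m\le p$ eventually. We have $\E e^{\xi_2^2/2}=(1-b)^{-1/2}e^{(1-b)t}$ and
\[
0\le\log\Big(\frac1K\sum_ke^{\xi_k^2/2}\Big)\le\frac{\xi_1^2}2+\log\Big(\frac1{K-1}\sum_{k\ge2}e^{\xi_k^2/2}\Big).
\]
The right side is uniformly integrable in $K$. By the law of large numbers, $I(t)\to c_b+bt$ as $K\to\infty$, where $c_b$ depends only on $b$. In \eqref{eq:area}, take $x_1=-ac_b$ and $x_2=a(1-b-c_b)$, and put $s=at$. This gives
\[
(1-b)\sup_x\mathcal A(x)\ge\int_0^1\P\{-c_b\le t-I(U_{at}/a)\le1-b-c_b\}\,dt .
\]
Let $a\to\infty$ and then $K\to\infty$. For $0<t<1$, the variable $t-I(U_{at}/a)$ tends to $(1-b)t-c_b$, an interior point of the interval. The right side therefore tends to 1. By \eqref{eq:limit}, $\liminf\RS\ge1/(1-b)$ for every $b<1$, which proves part (ii). \qed

\begin{thebibliography}{99}

\bibitem[Bakry and Ledoux(2006)]{BL} Bakry, D. and Ledoux, M. (2006). A logarithmic Sobolev form of the Li--Yau parabolic inequality. \emph{Rev. Mat. Iberoam.} 22, 683--702.

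\bibitem[Berlin and Kac(1952)]{BK} Berlin, T. H. and Kac, M. (1952). The spherical model of a ferromagnet. \emph{Phys. Rev.} 86, 821--835.

\bibitem[Chakraborty et al.(2025)]{CGSS} Chakraborty, P., Guo, F. R., Shedden, K. and Stoev, S. (2025). On the universal calibration of heavy-tailed combination tests. arXiv:2509.12066.

\bibitem[Ehrhard(1983)]{Ehrhard} Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 281--301.

\bibitem[Good(1958)]{Good} Good, I. J. (1958). Significance tests in parallel and in series. \emph{J. Amer. Statist. Assoc.} 53, 799--813.

\bibitem[Gozlan et al.(2019)]{GMRS} Gozlan, N., Madiman, M., Roberto, C. and Samson, P.-M. (2019). Deviation inequalities for convex functions motivated by the Talagrand conjecture. \emph{J. Math. Sci.} 238, 453--462.

\bibitem[Gross(1975)]{Gross} Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1061--1083.

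\bibitem[Gui et al.(2023)]{GJW} Gui, L., Jiang, Y. and Wang, J. (2023). Aggregating dependent signals with heavy-tailed combination tests. arXiv:2310.20460.

\bibitem[Gui et al.(2025)]{GMWW} Gui, L., Mao, T., Wang, J. and Wang, R. (2025). Validity and power of heavy-tailed combination tests under asymptotic dependence. arXiv:2508.05818.

\bibitem[Guo et al.(2005)]{GSV} Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 1261--1282.

\bibitem[Liu et al.(2023)]{LLL} Liu, Y., Liu, Z. and Lin, X. (2023). Ensemble methods for testing a global null. arXiv:2310.10407.

\bibitem[Liu and Xie(2020)]{LX} Liu, Y. and Xie, J. (2020). Cauchy combination test: a powerful test with analytic p-value calculation under arbitrary dependency structures. \emph{J. Amer. Statist. Assoc.} 115, 393--402.

\bibitem[Long et al.(2021)]{Long} Long, M., Li, Z., Zhang, W. and Li, Q. (2021). The Cauchy combination test under arbitrary dependence structures. arXiv:2107.06040.

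\bibitem[Nualart(2006)]{Nualart} Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.

\bibitem[Ota(2026)]{Ota} Ota, H. (2026). Fixed-level calibration of the Cauchy combination test. arXiv:2603.22668.

\bibitem[Vovk and Wang(2020)]{VW} Vovk, V. and Wang, R. (2020). Combining p-values via averaging. \emph{Biometrika} 107, 791--808.

\bibitem[Wilson(2019)]{Wilson} Wilson, D. J. (2019). The harmonic mean p-value for combining dependent tests. \emph{Proc. Natl. Acad. Sci. USA} 116, 1195--1200.

\bibitem[Wu et al.(2011)]{Wu} Wu, M. C., Lee, S., Cai, T., Li, Y., Boehnke, M. and Lin, X. (2011). Rare-variant association testing for sequencing data with the sequence kernel association test. \emph{Am. J. Hum. Genet.} 89, 82--93.

\bibitem[Yamazato(1978)]{Yamazato} Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class $L$. \emph{Ann. Probab.} 6, 523--531.

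\bibitem[Yang and Xue(2026)]{YX} Yang, H. and Xue, L. (2026). Asymptotic theory for combining dependent p-values for global hypothesis testing. arXiv:2609.30744.

\end{thebibliography}

\end{document}
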